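\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Correlation and the loss of Lipschitz regularity\\ of the Gamma in the controlled Heston model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

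\begin{abstract}
We prove that any correlation $0<|\rho|<1$ can make the Gamma of the value function non-Lipschitz in the Heston model, under Feller's condition, when the variance of the price is multiplied by a control with values in $[a,b]$. For $b/a$ close to $1$ and no running cost, we construct a smooth compactly supported payoff, depending on the price alone, whose Gamma has a singularity of exact order $\alpha<1$ at a prescribed point. The exponent is determined by an explicit equation and is optimal: for such intervals the Gamma is always locally H\"older continuous of every order below $\alpha$. For $\rho=0$ it is locally Lipschitz. Singular payoffs exist also for an arbitrary interval $[a,b]$, with a suitable strongly convex running cost.
\end{abstract}

\section{Introduction}

Stochastic volatility models reproduce the skew of option prices by correlating the noise of an asset with the noise of its variance. In the Heston model \cite{Heston} this is done through a constant $\rho\in(-1,1)$. For the linear pricing equation the value of $\rho$ has no effect on interior regularity, since solutions are smooth in any case.

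Barbu, Benazzoli and Di Persio \cite{BBD} studied a controlled version of the model, in which an external agent multiplies the variance of the price by a process with values in $[a,b]$. Their dynamic programming equation has no mixed derivative, and so corresponds to $\rho=0$. The feedback is a function of the \emph{Gamma}, that is, of the second derivative of the solution with respect to the price. The closed loop system is treated in \cite[Theorem 4.1]{BBD} by means of a local Lipschitz estimate for the Gamma. That theorem requires a strictly convex running cost and leaves out the case of a purely terminal cost. The latter problem, with correlation, is the uncertain volatility model with stochastic bounds of Fouque and Ning \cite{FouqueNing}. It is natural to ask whether the Lipschitz estimate extends to these situations.

Known results point in both directions. Second derivatives are Lipschitz for the one-dimensional nondegenerate $G$-heat equation, by Song \cite{Song}, and for elliptic Bellman equations with two constant operators in the plane, by Caffarelli, De Silva and Savin \cite{CDS}. On the other hand, Caffarelli and Stefanelli \cite{CaffarelliStefanelli} found a self-similar parabolic counterexample with two proportional operators. The result closest to ours is due to Fern\'andez-Real \cite{FernandezReal}, who constructed three constant operators in the plane whose elliptic Bellman equation has a homogeneous solution with a non-Lipschitz Hessian. In these counterexamples the operators are chosen to suit the solution. Here the equation is given, its coefficients are variable, and the singularity has to be produced by a smooth payoff that depends on only one of the two state variables.

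The aim of this paper is to find the exact H\"older threshold for the Gamma when the control interval is narrow. Let $0<|\rho|<1$, assume Feller's condition, and let $b/a>1$ be close enough to $1$. We show that some payoff in $C_c^\infty(0,\infty)$ has a Gamma with a singularity of exact order
\[
\alpha=1-\frac{2\rho^2}{3\pi}L^3+O(L^5)<1\,,\qquad L=\frac{\log(b/a)}{4\sqrt{1-\rho^2}}\,,
\]
while the Gamma is always locally H\"older continuous of every order below $\alpha$. This holds without running cost, and also for certain smooth strongly convex running costs. For $\rho=0$, no running cost and $b/a$ close to $1$, we prove instead that the Gamma is locally Lipschitz. Thus, for narrow intervals, the estimate used in \cite{BBD} survives the removal of the running cost, but it does not survive any amount of correlation.

We borrow several ideas. The use of the hodograph transform together with quasiregular mappings follows the work of Iwaniec and Manfredi \cite{IwaniecManfredi} on $p$-harmonic functions. The passage from a Liouville theorem to a H\"older estimate is Simon's \cite{Simon}. Perturbing a homogeneous solution in weighted spaces, up to finitely many modes, goes back at least to \cite{CHS}, and removing such modes by a topological argument is familiar from blow-up problems, see, e.g., \cite{MerleZaag}.

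In Section~\ref{sec:model} we introduce the model. In Section~\ref{sec:frozen} we compute $\alpha$ from the equation with frozen coefficients. Section~\ref{sec:regularity} contains the positive results. The main result, the construction of the singular payoff, is proved in Section~\ref{sec:singular}.

\section{The correlated Heston control model}\label{sec:model}

Let $W_1,W_2$ be Brownian motions with correlation $\rho\in(-1,1)$. Consider the system
\begin{equation}\label{eq:model}
\begin{cases}
dX_1=\mu X_1\,dt+X_1\sqrt{uX_2}\,dW_1\,,\\
dX_2=k(\theta-X_2)\,dt+\sigma\sqrt{X_2}\,dW_2\,,
\end{cases}
\end{equation}
where $\mu,k,\theta,\sigma>0$ and $2k\theta\ge\sigma^2$. The control $u$ is progressively measurable and takes values in $[a,b]\subset(0,\infty)$. We write
\[
a=\bar ue^{-2\delta}\,,\qquad b=\bar ue^{2\delta}\,,\qquad u=\bar uv^2\,,\qquad v\in I=[e^{-\delta},e^{\delta}]\,,
\]
and keep $\bar u>0$ fixed. For $(t,x,y)\in\cO=(0,T)\times(0,\infty)^2$, the value function is
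\begin{equation}\label{eq:value}
V(t,x,y)=\inf_u\E\left[\int_t^TX_1^2f(X_1,u)\,dt'+g(X_1(T))\right],
\end{equation}
where $X_1(t)=x$ and $X_2(t)=y$. Except in Corollary~\ref{cor:wide}, we assume the following.
\begin{itemize}
\item[(H1)] $g$ is bounded, and Lipschitz as a function of $\log x$.
\item[(H2)] $f(x,u)=\kappa(x)(\sqrt{u/\bar u}-1)^2$, where $\kappa\ge0$ is a Schwartz function on $\R$.
\end{itemize}
The choice $\kappa\equiv0$ gives a purely terminal cost. If $\kappa>0$, then $f(x,\cdot)$ is smooth and strongly convex on $[a,b]$ with minimum $0$, as required by hypotheses (i) and (ii) of \cite{BBD}. The dynamic programming equation is
\begin{multline}\label{eq:hjb}
V_t+\mu xV_x+k(\theta-y)V_y+\tfrac12\sigma^2yV_{yy}\\
+\min_{u\in[a,b]}\left\{\tfrac12ux^2yV_{xx}+\rho\sigma\sqrt u\,xyV_{xy}+x^2f(x,u)\right\}=0\,.
\end{multline}
By a solution we mean a classical one, of class $C^{1,2}$.

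Set $m=|\rho|$. The \emph{local coordinates} at $(t_0,x_0,y_0)\in\cO$ are
\[
s=\frac{y_0}2(t_0-t)\,,\qquad z_1=\frac{x-x_0}{x_0\sqrt{\bar u}}\,,\qquad z_2=\pm\frac{y-y_0}\sigma\,,
\]
with the minus sign if $\rho<0$. For $U(s,z)=V(t,x,y)$, equation \eqref{eq:hjb} becomes
\begin{equation}\label{eq:local}
U_s=\min_{v\in I}\{A(v,z):D^2U+\hat f(v,z)\}+B(z)\cdot\nabla U\,,
\end{equation}
where $A:M=\operatorname{tr}(AM)$, the field $B$ is smooth, and
\[
A(v)=\begin{pmatrix}v^2&mv\\mv&1\end{pmatrix},\quad A(v,z)=\frac y{y_0}A\Big(\frac{vx}{x_0}\Big)\,,\quad\hat f(v,z)=\frac2{y_0}x^2f(x,\bar uv^2)\,.
\]
We put $\cH=\partial_s-A(1):D^2$ and write \eqref{eq:local} as $\cH U=\cN_\delta[U]$. For $\delta\le1$ and $z$ near $0$,
\begin{equation}\label{eq:lip}
|\cN_\delta[U+W]-\cN_\delta[U]|\le(C\delta+C'|z|)|D^2W|+C'|\nabla W|\,,
\end{equation}
where $C$ is absolute and $C'$ does not depend on $\delta$. We also set
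\[
Q_R=(-R^2,0]\times\{|z|<R\}\,,\qquad r=\max\{|z|,|s|^{1/2}\}\,.
\]
H\"older exponents and degrees of polynomials are parabolic, so that $s$ has degree $2$.

We shall use two classical estimates. The first is the Evans--Krylov theorem with variable coefficients (see \cite{Krylov,Wang}). The second follows by perturbation from the $L^5$ estimate for the heat equation and the parabolic Sobolev embedding (see \cite{LSU}).
\begin{itemize}
\item[(E1)] Consider an equation of the form \eqref{eq:local} in $Q_1$, uniformly parabolic, with $A(v,\cdot)$, $\hat f(v,\cdot)$ and $B$ Lipschitz uniformly in $v$. Every bounded continuous viscosity solution belongs to $C^{2+\epsilon}(\overline Q_{1/2})$ for some $\epsilon>0$. The exponent and the norm are controlled by the ellipticity and Lipschitz constants and by the suprema of $|U|$, $|B|$ and $|\min_v\hat f|$.
\item[(E2)] There is $\epsilon_1=\epsilon_1(m)>0$ such that, if $W\in C^{1,2}(\overline Q_1)$ and $|\cH W|\le\epsilon_1(|D^2W|+|\nabla W|)$, then
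\[
\norm{D^2W}_{L^5(Q_{1/2})}+\norm{\nabla W}_{C^{1/5}(Q_{1/2})}\le C\sup_{Q_1}|W|\,.
\]
\end{itemize}

\begin{proposition}\label{prop:value}
The value function solves \eqref{eq:hjb} in $\cO$. Let $g$ range over a bounded subset of a finite dimensional subspace of $C_c^\infty(0,\infty)$. Then $V\in C^{1,2}_{\rm loc}(\cO)$ depends continuously on $g$. As $\delta\to0$, it converges in $C^{1,2}_{\rm loc}(\cO)$, uniformly in $g$, to the value function for $\delta=0$.
\end{proposition}

\begin{proof}
In the coefficients of the system for $(\log X_1,X_2)$, replace $X_2$ by its projection on $[1/n,n]$. The new coefficients are bounded and Lipschitz, so the new value function is a continuous viscosity solution of its dynamic programming equation (see \cite{FlemingSoner}). It differs from $V$ by at most a constant times the probability that $X_2$ leaves $(1/n,n)$ before $T$. Since $2k\theta\ge\sigma^2$, this probability tends to $0$ locally uniformly. Hence $V$ is a continuous viscosity solution of \eqref{eq:hjb}, and it is classical by (E1).

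For two controls $u,\hat u$, Doob's inequality gives
\begin{equation}\label{eq:stab}
\E\sup_{[t,T]}|\log X_1^u-\log X_1^{\hat u}|\le C(d+\sqrt d)\,,\qquad d=\E\int_t^T|u-\hat u|X_2\,dt'\,.
\end{equation}
Taking $\hat u=\bar u$ we get locally uniform convergence as $\delta\to0$. Moreover $|V|\le\sup|g|$, and $g\mapsto V$ is $1$-Lipschitz in the supremum norm. The bounds in (E1) are uniform for $\delta\le1$, and interpolation gives the statements in $C^{1,2}_{\rm loc}$.
\end{proof}

\section{The frozen dynamic programming equation}\label{sec:frozen}

In this section $0<m<1$, $\delta>0$, $\bar m=\sqrt{1-m^2}$ and $L=\delta/\bar m$. We study the operator
\[
F(M)=\min_{v\in I}A(v):M\,.
\]
For $c\in\R$ let $\Psi(c)=\psi(L)$, where $\psi$ solves the elementary equation
\begin{equation}\label{eq:psi}
\psi'=c+\cos\psi\,,\qquad\psi(0)=0\,.
\end{equation}

\begin{theorem}\label{thm:profile}
The equation
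\begin{equation}\label{eq:alpha}
\Psi((1+2\lambda)m)-(1+\lambda)\Psi(m)+\lambda\Psi(-m)=2\pi(1-\lambda)
\end{equation}
has exactly one real root $\lambda_*$, and $\lambda_*>0$. Set $\alpha=\alpha(\rho,\delta)=1/\lambda_*$.
\begin{itemize}
\item[\rm(a)] There is $\Phi_\delta\in C^2(\R^2)$, positively homogeneous of degree $2+\alpha$, such that $F(D^2\Phi_\delta)=0$. Away from the origin, $D^2\Phi_\delta$ is nonzero and locally Lipschitz.
\item[\rm(b)] If $(1+3m)L\le\pi/2$, then $\alpha<1$. As $\delta\to0$ we have $\alpha=1-\frac{2m^2}{3\pi}L^3+O(L^5)$.
\item[\rm(c)] As $\delta\to0$, $\Phi_\delta$ converges in $C^2_{\rm loc}$ to a homogeneous cubic polynomial $\Phi_0$ with $\partial_1^3\Phi_0>0$.
\end{itemize}
\end{theorem}

\begin{proof}
We first parametrize the cone $\{F=0\}$. Set
\[
M_0=\frac1{\bar m}\begin{pmatrix}m&-1\\-1&m\end{pmatrix},\quad
E=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\quad
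J=M_0^{-1}E=\frac1{\bar m}\begin{pmatrix}m&-1\\1&-m\end{pmatrix},
\]
so that $J^2=-\mathrm{Id}$. Let $G_\eta=e^{\eta E/2}$, and let $S$ be the matrix that exchanges the two coordinates. Put
\[
\omega=\arctan\Big(\frac m{\bar m}\tanh\delta\Big)\,,\qquad\Lambda=mL+\pi-\omega\,.
\]
For $0\le\chi\le\Lambda$ define
\[
M(\chi)=G_\eta(\cos\phi\,M_0+\sin\phi\,E)G_\eta\,,\qquad\eta=\min\{\bar m\chi/m,\delta\}\,,\quad\phi=(\chi-mL)^+\,.
\]
A direct computation gives
\[
M(\Lambda)=\frac1{\sqrt{\cosh^2\delta-m^2}}\begin{pmatrix}-m&\cosh\delta\\\cosh\delta&-m\end{pmatrix}.
\]
Hence the formula $M(-\chi)=SM(\chi)S$ extends $M$ to a Lipschitz loop on $\T=\R/2\Lambda\mathbb Z$.

Since $A_{22}=1$, the cone $\{F=0\}$ is a Lipschitz graph over the first row $(p_1,p_2)$ of the matrix. The minimum over $I$ of $v^2p_1+2mvp_2$ is attained at $v=e^\eta$ on the ray through $(m,-e^\eta)$, for $|\eta|\le\delta$. It is attained at $v=e^{\pm\delta}$ on the convex sector spanned by $(m,-e^{\pm\delta})$ and $(-m,\cosh\delta)$. These rays and sectors cover the plane. As $\chi$ goes from $0$ to $\Lambda$, the first row of $M(\chi)$ crosses the rays with $0\le\eta\le\delta$ and then the sector of $e^\delta$. Furthermore $A(e^\eta):M(\chi)=0$, because $G_\eta A(e^\eta)G_\eta=e^\eta A(1)$ and $A(1):M_0=A(1):E=0$. The half $\chi<0$ is the same with $-\eta$ in place of $\eta$. Therefore
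\[
(\tau,\chi)\mapsto\tau M(\chi)
\]
is a bijection from $(0,\infty)\times\T$ onto $\{F=0\}\setminus\{0\}$.

Let $\cJ=M^{-1}M'$. From $EM_0+M_0E=2(m/\bar m)E$ we get
\[
\cJ(\chi)=G_\eta^{-1}JG_\eta\quad(0<\chi<\Lambda)\,,\qquad\cJ(-\chi)=-S\cJ(\chi)S\,.
\]
Thus $\cJ^2=-\mathrm{Id}$, and $\det(Z,\cJ\tilde Z)$ is a symmetric, uniformly positive definite form in $Z,\tilde Z\in\R^2$. In particular the above bijection is locally bi-Lipschitz.

Now consider the periodic eigenvalue problem
\begin{equation}\label{eq:eigen}
Z'=\lambda\cJ Z\,,\qquad Z:\T\to\R^2\,.
\end{equation}
It is invariant under $Z(\chi)\mapsto SZ(-\chi)$. The vectors
\[
e_+=\frac{(1,1)}{\sqrt{1-m}}\,,\qquad e_-=\frac{(-1,1)}{\sqrt{1+m}}
\]
satisfy $Se_\pm=\pm e_\pm$, $Je_\pm=\pm e_\mp$ and $\bar mEe_\pm=(1\pm m)e_\mp$. Splitting into even and odd parts, we see that $\lambda$ is an eigenvalue if and only if, for one of the two signs, the solution on $[0,\Lambda]$ with $Z(0)=e_\pm$ has $Z(\Lambda)\in\R e_\pm$.

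Let $Y=G_\eta Z$, and let $\vartheta$ be its continuous polar angle in the basis $(e_+,e_-)$. In the variable $\chi/m\in[0,L]$ we have $\dot Y=(\frac12\bar mE+\lambda mJ)Y$, whence
\[
2\dot\vartheta=(1+2\lambda)m+\cos2\vartheta\,.
\]
On $[mL,\Lambda]$ we have $Y'=\lambda JY$, and $\vartheta$ increases by $\lambda(\pi-\omega)$. For $\lambda=0$ the solution $Z$ is constant. So the final angle from $G_\delta e_\pm$ to $Y$ is $\Delta_\pm(\lambda)$, where
\begin{equation}\label{eq:Delta}
2\Delta_\pm(\lambda)=\pm\big[\Psi(\pm(1+2\lambda)m)-\Psi(\pm m)\big]+2\lambda(\pi-\omega)\,.
\end{equation}
The eigenvalues are exactly the $\lambda$ for which $\Delta_+(\lambda)$ or $\Delta_-(\lambda)$ belongs to $\pi\mathbb Z$. Since $\Psi$ is increasing, both functions are increasing bijections of $\R$ vanishing at $0$. The case $\lambda=0$ gives $\tan\frac12\Psi(\pm m)=\frac{1\pm m}{\bar m}\tanh\frac\delta2$, and hence
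\begin{equation}\label{eq:omega}
\Psi(m)-\Psi(-m)=2\omega\,.
\end{equation}
Consequently \eqref{eq:alpha} is the equation $\Delta_+(\lambda)=\pi$, which has a unique root $\lambda_*>0$.

To prove (a), let $Z$ be the eigenfunction for $\lambda_*$ with $Z(0)=e_+$. We have $\det(Z,Z')\ge c>0$. Since $\Delta_+(\lambda_*)=\pi$, the curve $Z$ makes half a turn on $[0,\Lambda]$, and so one turn on $\T$. Thus $z=\tau^{\lambda_*}Z(\chi)$ defines locally bi-Lipschitz coordinates on $\R^2\setminus\{0\}$. The symmetric matrix field $N(z)=\tau M(\chi)$ is homogeneous of degree $\alpha$, and almost everywhere
\[
d(N\,dz)=(Mz_\chi-\tau M'z_\tau)\,d\tau\wedge d\chi=\tau^{\lambda_*}(MZ'-\lambda_*M'Z)\,d\tau\wedge d\chi=0\,.
\]
As $N$ is continuous and belongs to $W^{1,1}_{\rm loc}(\R^2)$, it is the Hessian of a $C^2$ function $\Phi_\delta$, homogeneous of degree $2+\alpha$.

To prove (b), differentiate \eqref{eq:psi} twice in $c$:
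\[
\psi_c'=1-\psi_c\sin\psi\,,\qquad\psi_{cc}'=-\psi_{cc}\sin\psi-\psi_c^2\cos\psi\,.
\]
If $|c|\le3m$ and $(1+3m)L\le\pi/2$, then $\cos\psi>0$ on $[0,L)$, so $\Psi''(c)<0$. By \eqref{eq:Delta} and \eqref{eq:omega},
\[
2\Delta_\pm(1)-2\pi=\pm\big[\Psi(\pm3m)-2\Psi(\pm m)+\Psi(\mp m)\big]\,.
\]
The brackets are second differences of a strictly concave function. Hence
\begin{equation}\label{eq:split}
\Delta_+(1)<\pi<\Delta_-(1)\,,
\end{equation}
and so $\lambda_*>1$. As $\delta\to0$ we have $\Delta_\pm(\lambda)\to\pi\lambda$, and so $\lambda_*\to1$. Inserting $\Psi(c)=(1+c)L-\frac16(1+c)^2L^3+O(L^5)$ in \eqref{eq:alpha} we get
\[
2\pi(\lambda_*-1)=\tfrac23\lambda_*(1+\lambda_*)m^2L^3+O(L^5)\,,
\]
which gives the expansion of $\alpha$.

Finally, as $\delta\to0$ we have $\Lambda\to\pi$ and, uniformly in $|\chi|\le\Lambda$,
\[
Z(\chi)\to\cos\chi\,e_++\sin\chi\,e_-\,,\qquad M(\chi)\to\cos\chi\,M_0+\sin\chi\,E\,.
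\]
So $\Phi_\delta\to\Phi_0$, where $D^2\Phi_0(\xi_+e_++\xi_-e_-)=\xi_+M_0+\xi_-E$. Evaluating at $(1,0)$ gives $\partial_1^3\Phi_0=(1+2m)/(2\sqrt{1+m})$, which proves (c).
\end{proof}

For narrow intervals, no nonconstant Hessian grows with an exponent below $\alpha$, even if it is allowed to depend on time.

\begin{theorem}\label{thm:liouville}
There is $\delta_0(\rho)>0$ such that, for $0<\delta<\delta_0(\rho)$, we have $\frac9{10}<\alpha<1$ and the following holds. Let $I'$ be either $I$ or a subset of $I$ with one or two points. Let $U$ solve
\[
U_s=\min_{v\in I'}A(v):D^2U\quad\text{in }(-\infty,0]\times\R^2\,,
\]
with $|U_s|+|D^2U|\le C(1+r)^\beta$ for some $0<\beta<\alpha$. Then $U_s$ and $D^2U$ are constant.
\end{theorem}

\begin{proof}
The difference $W$ of two solutions satisfies $|\cH W|\le C\delta|D^2W|$. Apply (E2), rescaled to $Q_R$, to $W=U(s-h,z)-U(s,z)$ with $0<h<1$. We get $|\nabla W|\le CR^{\beta-1}$ on $Q_{R/2}$ for every $R\ge1$. Hence $\nabla W=0$, and then $W_s=0$. It follows that $U_s$ is a constant $c$. After subtracting $c(s+z_2^2/2)$, we may assume that $U$ does not depend on $s$.

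Suppose that $I'$ has at most two points. By \cite[Theorem 1.2]{CDS}, a solution of $\min\{L_1U,L_2U\}=0$ in the unit disc, with $L_1,L_2$ elliptic operators with constant coefficients, has $C^{2,1}$ norm at most $C\sup|U|$ in the disc of radius $1/2$. After rescaling, the Lipschitz constant of $D^2U$ in the disc of radius $R$ is $O(R^{\beta-1})$. So $D^2U$ is constant.

Now let $I'=I$, and suppose that $D^2U$ is not constant. By (E2) applied to difference quotients, $U\in W^{3,5}_{\rm loc}$, and $p=\partial_1U$ satisfies $|A(1):D^2p|\le C\delta|D^2p|$ almost everywhere. In linear coordinates in which $A(1)$ is the identity, the complex gradient of $p$ is therefore $\frac32$-quasiregular, provided that $\delta$ is small. It is not constant, since $\nabla p$ determines $D^2U$. By Stoilow's factorization it has the form $h\circ\varphi$, where $h$ is entire and $\varphi$ is a $\frac32$-quasiconformal homeomorphism of the plane. Such a map satisfies $|\varphi(z)|\ge c|z|^{2/3}$ for large $|z|$. Moreover, $\varphi$ and $\varphi^{-1}$ belong to $W^{1,2}_{\rm loc}$, are differentiable almost everywhere and preserve null sets (see \cite[Chapters 3 and 5]{AIM}). The growth assumption gives $|h(\zeta)|\le C(1+|\zeta|)^{3/2}$, so $h$ is affine.

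Thus $D^2U$ is a homeomorphism of $\R^2$ onto $\{F=0\}$. Define $z(\tau,\chi)$ by $D^2U(z)=\tau M(\chi)$. Then
\begin{equation}\label{eq:growth}
z\in W^{1,2}_{\rm loc}((0,\infty)\times\T)\,,\qquad|z|\le C(1+\tau)^{3/2}\,.
\end{equation}
The symmetry of $D^3U$ gives $Mz_\chi=\tau M'z_\tau$ almost everywhere, that is, $\tau z_\tau=-\cJ z_\chi$. The operator $-\cJ\partial_\chi$, with domain $H^1(\T;\R^2)$, is self-adjoint for the scalar product $\int_\T\det(Z,\cJ\tilde Z)\,d\chi$ and has compact resolvent. Its eigenvalues $\lambda_j$ and eigenfunctions $Z_j$ are those of \eqref{eq:eigen}. Taking scalar products with $Z_j$, we obtain
\[
z(\tau,\chi)=\sum_jc_j\tau^{\lambda_j}Z_j(\chi)\,.
\]
By \eqref{eq:growth}, only the finitely many terms with $0\le\lambda_j\le\frac32$ occur. For small $\delta$ we have $\Delta_\pm(\frac32)<2\pi$. Together with \eqref{eq:split}, this gives $\pi<\Delta_\pm<2\pi$ on $(\lambda_*,\frac32]$, so that interval contains no eigenvalue. Hence $|z|\le C(1+\tau)^{1/\alpha}$, and
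\[
\tau\le C(1+|z|)^\beta\le C(1+\tau)^{\beta/\alpha}\qquad\forall\tau>0\,.
\]
This is impossible because $\beta<\alpha$.
\end{proof}

\section{The regularity of the Gamma}\label{sec:regularity}

The results of this section are local. They apply to every solution of \eqref{eq:hjb} in an open subset of $\cO$, and in particular to the value function.

\begin{theorem}\label{thm:holder}
Assume {\rm(H2)}, $\rho\neq0$ and $0<\delta<\delta_0(\rho)$. Then, for every solution $V$ of \eqref{eq:hjb}, the derivatives $V_t,V_{xx},V_{xy},V_{yy}$ are locally H\"older continuous of every order $\beta<\alpha(\rho,\delta)$.
\end{theorem}

\begin{proof}
Fix a compact subset $K$ of the domain. For $p\in K$ let $U^p$ be $V$ in the local coordinates at $p$. Write $\mathsf D=(\partial_s,D^2)$ and, for $R\le R_0$ with $R_0$ small, set
\[
\Omega(R)=\sup_{p\in K}\,\sup_{Q_R}|\mathsf DU^p-\mathsf DU^p(0)|\,.
\]
It suffices to show that $R^{-\beta}\Omega(R)$ is bounded. If it is not, choose $R_n\in[1/n,R_0]$ where this function is at least half of its supremum over $[1/n,R_0]$. With $\Omega_n=\Omega(R_n)$, we then have
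\[
R_n\to0\,,\qquad R_n/\Omega_n\to0\,,\qquad\Omega(RR_n)\le2R^\beta\Omega_n\quad(1\le R\le R_0/R_n)\,.
\]
Choose $p_n\in K$ at which the inner supremum in $\Omega(R_n)$ is at least $\Omega_n/2$. Let $T_n$ be the Taylor polynomial of degree $2$ of $U^{p_n}$ at $0$, and set
\[
U_n(s,z)=\frac{(U^{p_n}-T_n)(R_n^2s,R_nz)}{R_n^2\Omega_n}\,.
\]
Then $U_n$, $\nabla U_n$ and $\mathsf DU_n$ vanish at $0$, and
\begin{equation}\label{eq:blow}
\sup_{Q_1}|\mathsf DU_n|\ge\tfrac12\,,\qquad\sup_{Q_R}|\mathsf DU_n|\le2R^\beta\quad(1\le R\le R_0/R_n)\,.
\end{equation}
If $A_n,B_n$ are the coefficients of \eqref{eq:local} at $p_n$, we have
\[
\partial_sU_n=\min_{v\in I}\{A_n(v,R_nz):D^2U_n+\gamma_n(v)+e_n(v,z)\}+R_nB_n(R_nz)\cdot\nabla U_n\,.
\]
Here $e_n(v,0)=0$ and $|\nabla e_n|\le CR_n/\Omega_n$, while $\gamma_n$ is a polynomial of degree at most $2$ by (H2). The equation at the origin gives $\min_I\gamma_n=0$. By (E1), a subsequence of $U_n$ converges to some $U$ in $C^{1,2}$ on compact subsets of $(-\infty,0]\times\R^2$. We claim that
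\begin{equation}\label{eq:limit}
U_s=\min_{v\in I'}\{A(v):D^2U+\gamma(v)\}\,,
\end{equation}
with $I'$ as in Theorem~\ref{thm:liouville} and $\gamma$ a polynomial of degree at most $2$.

If the $\gamma_n$ are bounded, this holds with $I'=I$. Otherwise, along a subsequence, $\norm{\gamma_n}\to\infty$ and $\gamma_n/\norm{\gamma_n}$ converges to a nonzero polynomial whose minimum on $I$ is $0$. This polynomial has one or two zeros in $I$, and $\gamma_n\to\infty$ uniformly on $I$ outside any neighbourhood of them. Fix small disjoint neighbourhoods in $I$ of these zeros. Along a further subsequence, the minimum of $\gamma_n$ on each of them has a limit in $[0,\infty]$, and at least one limit is $0$. Then \eqref{eq:limit} holds if $I'$ consists of the zeros with a finite limit and $\gamma$ interpolates those limits.

Since $m\ne0$, we can write $\gamma(v)=A(v):N$ with $N$ symmetric. Theorem~\ref{thm:liouville}, applied to $U+\frac12z\cdot Nz$, shows that $\mathsf DU$ is constant. Hence $\mathsf DU=0$, which contradicts \eqref{eq:blow}.
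\end{proof}

Without correlation the endpoint $\beta=1$ is reached, even when there is no running cost to smooth the Hamiltonian.

\begin{theorem}\label{thm:lipschitz}
There is an absolute constant $\delta_0(0)>0$ such that, if $\rho=0$, $f\equiv0$ and $\delta<\delta_0(0)$, then for every solution $V$ of \eqref{eq:hjb} the function $V_{xx}$ is locally Lipschitz in $(x,y)$, locally uniformly in $t$.
\end{theorem}

\begin{proof}
The equation does not depend on $t$. By \eqref{eq:lip}, we may apply (E2) on small cylinders to the difference quotients of $V$ in time. This gives $V_{tx}\in C^{1/5}_{\rm loc}$.

Fix $t$. In this proof we use the coordinates $z_1=\bar u^{-1/2}\log x$ and $z_2=y/\sigma$, translated so that the point under consideration is the origin. Set
\[
w=\bar ux^2V_{xx}=\partial_1(\partial_1-\sqrt{\bar u})V\,,\qquad H(w)=\min\{e^{-2\delta}w,e^{2\delta}w\}\,.
\]
Equation \eqref{eq:hjb} reads $H(w)+\partial_2^2V=h$, where $h=-\frac2y(V_t+\mu xV_x+k(\theta-y)V_y)$. Applying $\partial_1(\partial_1-\sqrt{\bar u})$ we get, in the sense of distributions,
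\begin{equation}\label{eq:w}
\partial_1^2H(w)+\partial_2^2w=\partial_1q\,,\qquad q=\partial_1h+\sqrt{\bar u}\,(H(w)-h)\in C^{1/5}_{\rm loc}\,.
\end{equation}

We associate with each affine function $\ell(z)=\xi_0+\xi\cdot z$ a solution $W_\ell$ of \eqref{eq:w} with $q=0$. If $\xi=0$, let $W_\ell=\xi_0$. Otherwise set
\[
\nu=\xi/|\xi|\,,\qquad H_\nu(w)=\nu_1^2H(w)+\nu_2^2w\,,\qquad W_\ell(z)=H_\nu^{-1}\big(H_\nu(\xi_0)+\xi\cdot z\big)\,.
\]
This is a solution because it depends only on $\nu\cdot z$ and $H_\nu(W_\ell)$ is affine. Once the signs of $\xi_0$ and $W_\ell(z)$ are fixed, we have $W_\ell(z)=m_1(\nu)\xi_0+m_2(\nu)\,\xi\cdot z$, with $m_i=1+O(\delta)$ in $C^1$. If the signs agree, then $m_1\equiv1$. If they differ, then $|\xi_0|\le C|\xi||z|$. So the derivatives of $W_\ell(z)-\ell(z)$ with respect to $\xi_0$ and $\xi$ are $O(\delta)$ and $O(\delta|z|)$, respectively. Therefore, for all affine $\ell,\ell'$,
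\begin{equation}\label{eq:planes}
|W_{\ell+\ell'}(z)-W_\ell(z)-\ell'(z)|\le C\delta\big(|\ell'(0)|+|\nabla\ell'||z|\big)\,.
\end{equation}

Let $\norm{\cdot}_R$ denote the quadratic mean on the disc $\{|z|<R\}$, and let $d=w-W_\ell$. By \eqref{eq:w},
\[
\Delta d=\partial_1^2j+\partial_1(q-q(0))\,,\qquad|j|\le C\delta|d|\,.
\]
Using the Newtonian potentials of the restrictions of $j$ and $q-q(0)$ to the disc, we can write $d=d_0+d_1$, where $d_0$ is harmonic in the disc and $\norm{d_1}_R\le C\delta\norm d_R+C'R^{6/5}$. Here $C$ is absolute, while $C'$ depends on $q$. Let $\ell'$ be the affine Taylor polynomial of $d_0$ at $0$. The interior estimates for harmonic functions and \eqref{eq:planes} give, for $0<\vartheta\le\frac12$,
\begin{gather*}
|\ell'(0)|+R|\nabla\ell'|\le C\norm d_R+C'R^{6/5}\,,\\
\norm{w-W_{\ell+\ell'}}_{\vartheta R}\le C(\vartheta^2+\delta/\vartheta)\norm d_R+C'\vartheta^{-1}R^{6/5}\,.
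\end{gather*}
Choose $\vartheta$, and then $\delta_0(0)$, so that $C(\vartheta^2+\delta/\vartheta)\le\vartheta^{3/2}$. Starting from $\ell_0=0$ and iterating on the radii $R_n=\vartheta^nR_0$, we obtain affine functions $\ell_n$ with
\[
\norm{w-W_{\ell_n}}_{R_n}\le C'R_n^{6/5}\,,\qquad|\nabla\ell_{n+1}-\nabla\ell_n|\le C'R_n^{1/5}\,.
\]
Hence the slopes $\nabla\ell_n$ are bounded, and $\norm{w-\ell_n(0)}_{R_n}\le C'R_n$. The constants are locally uniform in $t$ and in the centre of the discs. By Campanato's criterion, $w$ is locally Lipschitz.
\end{proof}

\section{The singular payoff}\label{sec:singular}

We now show that the exponent in Theorem~\ref{thm:holder} cannot be raised, even for value functions with smooth data.

\begin{theorem}\label{thm:main}
Let $0<|\rho|<1$ and $(t_0,x_0,y_0)\in\cO$. Assume {\rm(H2)} with
\begin{equation}\label{eq:compat}
\sqrt{\bar u}\,y_0\,(x\kappa)'(x_0)=\rho\sigma\kappa(x_0)\,.
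\end{equation}
Then there is $\delta_1>0$, depending on these data and on the parameters of the model, such that for each $0<\delta<\delta_1$ there is $g\in C_c^\infty(0,\infty)$ whose value function satisfies
\begin{equation}\label{eq:cusp}
V_{xx}(t_0,x_0\pm h,y_0)=V_{xx}(t_0,x_0,y_0)\pm C_\pm h^{\alpha}+O(h)\qquad\text{as }h\downarrow0\,,
\end{equation}
where $C_\pm>0$ and $\alpha=\alpha(\rho,\delta)<1$.
\end{theorem}

\begin{example}\label{ex:kappa}
Condition \eqref{eq:compat} holds at every point if $\kappa\equiv0$. At a given point it holds also for $\kappa(x)=\exp(\gamma x-x^2)$, provided that $\gamma$ solves $1+x_0(\gamma-2x_0)=\rho\sigma/(\sqrt{\bar u}\,y_0)$. In the second case the running cost is smooth and strongly convex in $u$.
\end{example}

Throughout the section we use the local coordinates at $(t_0,x_0,y_0)$. We shall see that a solution is asymptotic to $\Phi_\delta$, up to a polynomial, as soon as ten scalar conditions hold. The first lemma provides ten payoffs with which to meet these conditions.

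\begin{lemma}\label{lem:jets}
Let $\delta=0$. The linear map
\[
C_c^\infty(0,\infty)\ni g\mapsto\big(\partial_x^i\partial_y^jV(t_0,x_0,y_0)\big)_{i+j\le3}\in\R^{10}
\]
is onto.
\end{lemma}

\begin{proof}
For $\delta=0$ the equation is linear and $V$ is smooth. If the map is not onto, there is a nonzero polynomial $\mathsf R$ such that $\mathsf R(x\partial_x,\partial_y)V(t_0,x_0,y_0)=0$ for every $g$. By bounded pointwise approximation and interior estimates, this extends to $g(x)=x^\zeta$ with $\zeta\in i\R$. For this payoff, Heston's formula \cite{Heston} gives $V(t_0,x,y)=x^\zeta e^{\mathsf C(\zeta)+\mathsf B(\zeta)y}$, where
\begin{gather*}
\mathsf B(\zeta)=\frac{\bar u(\zeta^2-\zeta)}{\gamma\coth(\gamma(T-t_0)/2)+k-\rho\sigma\sqrt{\bar u}\,\zeta}\,,\\
\gamma^2=(k-\rho\sigma\sqrt{\bar u}\,\zeta)^2-\sigma^2\bar u(\zeta^2-\zeta)\,.
\end{gather*}
The function $\mathsf B$ is meromorphic on $\mathbb C$ and is not identically zero. Hence $\mathsf R(\zeta,\mathsf B(\zeta))\equiv0$ and, after dividing $\mathsf R$ by a power of its second variable, we may assume that $\mathsf R(\cdot,0)\not\equiv0$. However, $\mathsf B(\zeta)=0$ whenever $\gamma^2=-(2\pi n/(T-t_0))^2$ for an integer $n\ge1$. Since $\gamma^2$ is a polynomial of degree $2$ in $\zeta$, this gives infinitely many zeros of $\mathsf R(\cdot,0)$, a contradiction.
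\end{proof}

Fix a linear right inverse $c\mapsto g_c$ of this map. Let $U_0^c$ be the value function for $\delta=0$ and payoff $g_c$, in local coordinates.

Let $Q=Q_{R_0}$ and $X=L^2(Q;r^{-7}ds\,dz)$. For $h\in L^2(Q)$, extended by zero, let $\cG h$ be the solution of $\cH q=h$ given by Duhamel's formula. It vanishes for $s\le-R_0^2$, and on $\{s\le0\}$ it satisfies the standard estimate
\begin{equation}\label{eq:L2}
R_0^{-2}\norm{\cG h}_{L^2}+R_0^{-1}\norm{\nabla\cG h}_{L^2}+\norm{D^2\cG h}_{L^2}\le C\norm h_{L^2}\,.
\end{equation}
Let $\cP$ be the space of polynomials of degree at most $3$ annihilated by $\cH$. Restriction to $s=0$ shows that $\dim\cP=10$. We write $[q]=r^{-2}|q|+r^{-1}|\nabla q|+|D^2q|$.

\begin{lemma}\label{lem:weighted}
There is a bounded linear map $P:X\to\cP$ such that
\[
\norm{[\cG h-Ph]}_X\le C\norm h_X\,,
\]
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
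By scaling we may take $R_0=1$. Let $\Sigma_j=Q_{2^{-j}}\setminus Q_{2^{-j-1}}$ for $j\in\mathbb Z$, and let $h_j=h\mathbf 1_{\Sigma_j}$. The function $\cG h_j$ is annihilated by $\cH$ in $Q_{2^{-j-1}}$. Let $P_j\in\cP$ be its Taylor polynomial of degree $3$ at $0$.

Consider first $j=0$. By \eqref{eq:L2} and interior estimates, the coefficients of $P_0$ are bounded by $C\norm{h_0}_{L^2}$, and $[\cG h_0-P_0]\le Cr^2\norm{h_0}_{L^2}$ for $r\le\frac14$. For $r\ge\frac14$ we use \eqref{eq:L2} and the bound $[P_0]\le Cr\norm{h_0}_{L^2}$. The measure of $\Sigma_i$ is $C2^{-4i}$. After rescaling we therefore obtain, for all $i,j\ge0$,
\[
\norm{[\cG h_j-P_j]}_{L^2(\Sigma_i)}\le C\min\{2^{4(j-i)},2^{3(j-i)}\}\norm{h_j}_{L^2}\,,
\]
and the coefficients of $P_j$ are bounded by $C2^{3j}\norm{h_j}_{L^2}$. Now $\norm h_X$ is equivalent to the $\ell^2$ norm of the sequence $n_j=2^{7j/2}\norm{h_j}_{L^2}$. Hence $Ph=\sum_{j\ge0}P_j$ converges, and
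\[
2^{7i/2}\norm{[\cG h-Ph]}_{L^2(\Sigma_i)}\le C\sum_j2^{-|i-j|/2}n_j\,.
\]
Young's inequality concludes the proof.
\end{proof}

Next we build an approximate solution. There is a polynomial $\Pi$ of degree at most $3$, independent of $\delta$, such that as $r\to0$
\begin{gather*}
\Pi_{xx}=-\frac{2\kappa}{\bar uy}+O(r^2)\,,\qquad\Pi_{xy}=\frac{2x\kappa}{\rho\sigma\sqrt{\bar u}\,y}+O(r^2)\,,\\
\Pi_t+\mu x\Pi_x+k(\theta-y)\Pi_y+\tfrac12\sigma^2y\Pi_{yy}+x^2\kappa=O(r^2)\,.
\end{gather*}
Indeed, the only derivative prescribed twice by the first line is $\Pi_{xxy}$, and its two values agree by \eqref{eq:compat}. So a cubic in $(x,y)$ satisfies the first line. Adding to it $t-t_0$ times a suitable affine function of $(x,y)$, we satisfy the second line too.

The three conditions say that, when $\Pi$ is inserted in \eqref{eq:hjb} with a fixed control $u=\bar uv^2$, the coefficients of $v^2$, $v$ and $1$ are all $O(r^2)$. Set
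\[
\Theta_\delta=\Pi+\Phi_\delta(z)\,.
\]
Since $F(D^2\Phi_\delta)=0$ and $A(v,z)=A(v)+O(|z|)$, we get
\begin{equation}\label{eq:error}
|\cH\Theta_\delta-\cN_\delta[\Theta_\delta]|\le Cr^{1+\alpha}\le Cr^{7/4}
\end{equation}
near the origin, uniformly for small $\delta\ge0$ (with $\alpha=1$ for $\delta=0$). Note that $r^{7/4}\in X$.

\begin{proposition}\label{prop:shoot}
There are $R_0,\epsilon>0$ and a closed ball $\cB\subset\R^{10}$ with the following property. Let $0<\delta<\epsilon$. Let $U^c$, $c\in\cB$, be solutions of \eqref{eq:local} near $\overline Q$ which depend continuously on $c$ in $C^{1,2}(\overline Q)$ and satisfy $\norm{U^c-U_0^c}_{C^{1,2}(\overline Q)}\le\epsilon$. Then, for some $c\in\cB$,
\begin{equation}\label{eq:expansion}
D^2U^c=D^2\Pi+D^2\Phi_\delta+o(r)\qquad\text{in $Q$, as }r\to0\,.
\end{equation}
\end{proposition}

\begin{proof}
Put $\cK_\delta[q]=\cN_\delta[\Theta_\delta+q]-\cN_\delta[\Theta_\delta]$. By \eqref{eq:lip}, \eqref{eq:L2} and Lemma~\ref{lem:weighted}, we can fix $R_0$ so small that, for all small $\delta\ge0$, the maps
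\[
h\mapsto\cK_\delta[\cG h]\ \text{ on }L^2(Q)\,,\qquad h\mapsto\cK_\delta[\cG h-Ph]\ \text{ on }X
\]
have Lipschitz constant at most $\frac12$. We also require that $\overline Q$ corresponds to a subset of $\cO\cap\{x>x_0/2\}$. Let $\zeta$ be a smooth cutoff, equal to $1$ for $r\le R_0/2$ and to $0$ for $r\ge3R_0/4$. Given a solution $U$ of \eqref{eq:local} near $\overline Q$, set
\[
q=\zeta(U-\Theta_\delta)\,,\qquad e=\cH q-\cK_\delta[q]\,.
\]
On $Q_{R_0/2}$ we have $e=\cN_\delta[\Theta_\delta]-\cH\Theta_\delta$, which does not depend on $U$. By \eqref{eq:error}, $e\in X$. Hence there is a unique $h\in X$ with
\begin{equation}\label{eq:fixed}
h=\cK_\delta[\cG h-Ph]+e\,.
\end{equation}
We define $\Xi_\delta(U)=Ph\in\cP$. It is a continuous function of $U\in C^{1,2}(\overline Q)$.

Suppose that $\Xi_\delta(U)=0$. Then $h=\cK_\delta[\cG h]+e$. Since $q=\cG\cH q$, the function $\cH q$ solves the same equation. By uniqueness in $L^2(Q)$ we have $h=\cH q$, so $q=\cG h-Ph$. Lemma~\ref{lem:weighted} now gives the implication
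\begin{equation}\label{eq:decay}
\Xi_\delta(U)=0\quad\Longrightarrow\quad\int_{Q_{R_0/2}}[U-\Theta_\delta]^2\,r^{-7}\,ds\,dz<\infty\,.
\end{equation}

For $\delta=0$ the operator $\cK_0=\cN_0$ is linear, so $c\mapsto\Xi_0(U_0^c)$ is affine. Its linear part $\mathsf A:\R^{10}\to\cP$ is given by the same construction with $0$ in place of $\Theta_0$. If $\mathsf Ac=0$, the argument for \eqref{eq:decay} shows that $|U_0^c|^2r^{-11}$ is integrable near the origin. As $U_0^c$ is smooth, its Taylor polynomial of degree $3$ must vanish, and so $c=0$ by the choice of $g_c$. Thus $\mathsf A$ is invertible, and $\Xi_0(U_0^c)=\mathsf A(c-c_0)$ for some $c_0$. We take $\cB=\{|c-c_0|\le1\}$.

Let $e,h$ correspond to $(\delta,U^c)$, and let $e^0,h^0$ correspond to $(0,U_0^c)$. Since $|\cK_\delta[q]-\cK_0[q]|\le C\delta|D^2q|$ for every $q$, equation \eqref{eq:fixed} yields
\[
\norm{h-h^0}_X\le2\norm{e-e^0}_X+C\delta\norm{h^0}_X\,.
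\]
By Theorem~\ref{thm:profile}(c), $\sup_Q|e-e^0|\to0$ as $\epsilon\to0$, uniformly in $c\in\cB$ and in the family $U^c$. Together with \eqref{eq:error}, this gives $\norm{e-e^0}_X\to0$. So, if $\epsilon$ is small,
\[
\big|\mathsf A^{-1}\Xi_\delta(U^c)-(c-c_0)\big|\le1\qquad\forall c\in\cB\,.
\]
By Brouwer's theorem, the map $c\mapsto c-\mathsf A^{-1}\Xi_\delta(U^c)$ has a fixed point $c\in\cB$. For this $c$ we have $\Xi_\delta(U^c)=0$.

It remains to deduce \eqref{eq:expansion} from \eqref{eq:decay}. We may assume $\epsilon\le\delta_0(\rho)$. By Theorems~\ref{thm:holder} and \ref{thm:profile}(a), $W=D^2(U^c-\Theta_\delta)$ is H\"older continuous of order $\frac9{10}$. Suppose that $|W(p_n)|\ge c'r_n$ at points $p_n\in Q$ with $0<r_n=r(p_n)\to0$, where $c'>0$. Then $|W|\ge c'r_n/2$ on $p_n+Q_{R_n}$, with $R_n=c''r_n^{10/9}$. The integral in \eqref{eq:decay} is therefore at least a constant times $r_n^{2+40/9-7}=r_n^{-5/9}$, which is unbounded. This contradiction shows that $W=o(r)$.
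\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U^c$ be the value function with payoff $g_c$, in local coordinates. By Proposition~\ref{prop:value}, this family satisfies the assumptions of Proposition~\ref{prop:shoot} for every small $\delta>0$. Take $g=g_c$, where $c$ is such that \eqref{eq:expansion} holds. Since $D^2\Pi$ is affine,
\[
\partial_1^2U^c(0,\pm h,0)=\partial_1^2U^c(0)+\partial_1^2\Phi_\delta(\pm1,0)\,h^\alpha+O(h)\,.
\]
By Theorem~\ref{thm:profile}, we have $\alpha<1$ and $\pm\partial_1^2\Phi_\delta(\pm1,0)>0$ for small $\delta$. This is \eqref{eq:cusp}.
\end{proof}

The restriction on $b/a$ can be dropped if the running cost is allowed to have corners in $u$, as it is in \cite{BBD}.

\begin{corollary}\label{cor:wide}
Let $0<|\rho|<1$, $0<a<b$ and $(t_0,x_0,y_0)\in\cO$ be arbitrary. Then there are $g\in C_c^\infty(0,\infty)$ and a continuous function $f$ on $\R\times[a,b]$ for which the value function satisfies \eqref{eq:cusp} with some $\alpha<1$. The function $f$ is smooth in $x$ and, for each $x$, strongly convex in $u$ with minimum $0$.
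\end{corollary}

\begin{proof}
Let $\bar u=\sqrt{ab}$, take $\kappa>0$ as in Example~\ref{ex:kappa}, and let $Q,\cB,\epsilon$ be given by Proposition~\ref{prop:shoot}. In this proof $\delta$ refers to a subinterval $K=[\bar ue^{-2\delta},\bar ue^{2\delta}]$ of $[a,b]$. Let $V^c$ be the value function with controls in $K$, payoff $g_c$ and running cost (H2). Fix $\delta<\min\{\epsilon,\delta_1\}$ so small that, in local coordinates, $V^c$ is within $\epsilon/2$ of $U_0^c$ in $C^{1,2}(\overline Q)$ for all $c\in\cB$.

Choose a smooth $\nu>0$ on $\R$ with $\nu(x)=x^{-2}$ for $x\ge x_0/2$. Let $V_n^c$ be the value function with controls in $[a,b]$, payoff $g_c$ and running cost
\[
f_n(x,u)=\kappa(x)(\sqrt{u/\bar u}-1)^2+n\,\nu(x)\operatorname{dist}(u,K)\,.
\]
Then $\inf g_c\le V_n^c\le V^c$. A control $u$ that is $1/n$-optimal for $V_n^c$ satisfies
\[
\E\int_t^TX_1^2\nu(X_1)\operatorname{dist}(u,K)\,dt'\le C/n\,.
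\]
Since $\sup|\log X_1|$ is bounded in probability, uniformly over the controls, it follows that $\E\int_t^T\operatorname{dist}(u,K)\,dt'\to0$. Apply \eqref{eq:stab} with $\hat u$ the projection of $u$ on $K$. We get $V_n^c\to V^c$ locally uniformly in $\cO$, uniformly in $c\in\cB$.

As in Proposition~\ref{prop:value}, $V_n^c$ solves its dynamic programming equation and depends continuously on $c$. For $x>x_0/2$ the penalty in $x^2f_n$ does not depend on the state, and $\min_uf_n=0$. So the bounds in (E1) are uniform in $n$ near $\overline Q$, and $V_n^c\to V^c$ in $C^{1,2}$ there. In particular, near $\overline Q$, the expression minimized in \eqref{eq:hjb} is the sum of $n\operatorname{dist}(u,K)$ and of a function whose Lipschitz constant in $u$ is bounded independently of $n$. For large $n$ its minimum is attained in $K$, and $V_n^c$ solves near $\overline Q$ the same equation as $V^c$. Proposition~\ref{prop:shoot} then applies to the family $V_n^c$, and we conclude as in Theorem~\ref{thm:main}.
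\end{proof}

\section{Concluding comments}

Consider the problem without running cost and with a sufficiently narrow control interval. Theorems~\ref{thm:lipschitz} and \ref{thm:main} show that the Gamma is locally Lipschitz in the price for every $g\in C_c^\infty(0,\infty)$ if and only if $\rho=0$. For $\rho\ne0$, Theorems~\ref{thm:holder} and \ref{thm:main} show that the supremum of the H\"older exponents valid for all such payoffs is the number $\alpha(\rho,\delta)$ determined by \eqref{eq:alpha}. Strong convexity of the running cost does not restore the Lipschitz bound. These results limit the estimate on which \cite[Theorem 4.1]{BBD} is based. They do not say that the correlated closed loop system has no solution.

The smallness thresholds for $b/a$ are not explicit, and we have not decided whether Theorem~\ref{thm:holder} holds with $\beta=\alpha$. The payoff is selected by ten conditions, and we do not claim that the singularity occurs for an open set of payoffs. For wide intervals and $f\equiv0$, the homogeneous solution of Theorem~\ref{thm:profile} still exists, but the optimal regularity of the value function is not determined here.

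\end{document}
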